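# Secure Databases: A Linear–Quadratic Dichotomy for Analytic Statistics under Bounded Query Overlap

Claude

*Autonomous unpublished manuscript*

A database of real numbers releases the exact value of one statistic on sets of $k$ entries, any two sets sharing at most $r$ entries. We treat every nonconstant symmetric statistic that is a quotient of real-analytic functions. We count the queries needed, on almost every sufficiently large database, to confine an unknown entry to countably many values. Suppose the user knows between $3$ and $k/2-1$ entries. If the statistic is locally of the form $F(\varphi(x_1)+\dots+\varphi(x_k))$, the number is $\Theta(k/r)$. For every other such statistic it lies between $c(k/r)^2$ and $100k^2/r$, where $c>0$ is absolute, and both orders occur. For fixed $r$ the number is therefore either $\Theta(k)$ or $\Theta(k^2)$, and one differential identity decides which.

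Key Words and Phrases: statistical database, overlap control, compromise, quasi-arithmetic mean, identifiability, design matrix

## 1. INTRODUCTION

A statistical database is meant to describe groups without disclosing individuals. Dobkin, Jones, and Lipton [7] studied a simple rule for this purpose: every query must concern exactly $k$ entries, and two queries may share at most $r$ of them. They proved that the rule protects averages against roughly $k/r$ queries. They also showed that $2k-1$ queries defeat it even when $r=1$.

Is this weakness a property of the rule or of the average? The authors of [7] asked for criteria that tell when a database can be compromised, and they pointed to other types of queries as a next step.

*Example.* Arrange $(k-1)^2$ salaries in a square. Ask for the average of each row together with a known salary $x_1$, and of each column together with an unknown salary $x_2$. The square cancels when the column responses are subtracted from the row responses, and $x_2$ is revealed [7]. Taking logarithms gives the same attack on geometric means. Now let the system return the contraharmonic mean $\sum x_i^2/\sum x_i$, or the variance. The square no longer cancels, but a more ingenious arrangement might.

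We show that in these last two cases every attack with overlap one needs order $k^2$ queries, and we determine which analytic statistics behave in this way.

Our statistics are the nonconstant symmetric quotients of real-analytic functions. Call one *additive* if it is locally of the form $F(\sum\varphi(x_i))$. Let $S_f(k,r,l)$ be the least number of queries with which a user who knows $l$ entries can confine another entry to countably many values, on almost every real database. For $1\le r<k$ and $3\le l\le k/2-1$ we prove the bounds in Table I. All constants are absolute.

**Table I**

| Statistic $f$ | $S_f(k,r,l)$ |
|---|---|
| Additive | $\Theta(k/r)$ |
| Nonadditive | between $c(k/r)^2$ and $100k^2/r$ |
| Variance | $\Theta((k/r)^2)$ |
| Generic symmetric polynomial of large degree | $\Theta(k^2/r)$ |

The main result is the second line. Its lower bound holds against adaptive users and leaves a whole interval of possible values for each unknown entry. It therefore also rules out exact determination, the notion of compromise in [7]. Among analytic means with positive partial derivatives, only the quasi-arithmetic means $\varphi^{-1}(\frac1k\sum\varphi(x_i))$ escape it. The upper bound leaves countably many values, and finitely many if $f$ is rational. Some such ambiguity is unavoidable, since $\sum x_i^2$ never reveals a sign.

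Earlier work on overlap control concerns particular kinds of response. Reiss [13] sharpened the bounds for sums. Schwartz, Denning, and Denning [15] studied weighted sums. DeMillo, Dobkin, and Lipton [5] attacked systems that answer with one of the queried values. Reconstruction attacks tolerate noise [6] and extend to some nonlinear statistics [12], but they are not subject to an overlap limit.

In geometric language our problem concerns the local rigidity of hypergraphs, as formulated for polynomial measurements by Cruickshank, Mohammadi, Nixon, and Tanigawa [4]. The exceptional role of $F(\sum\varphi)$ recalls the theorem of Elekes and Rónyai [10], which we do not use. We know of no earlier classification of statistics by their resistance under overlap control.

## 2. BASIC CONCEPTS

Fix an open interval $I$. A *database* is a point $x\in I^n$. Let $\mathbb F_n$, or simply $\mathbb F$, be the field of quotients of real-analytic functions on $I^n$. An identity in $\mathbb F$ that holds on an open set holds everywhere. A matrix over $\mathbb F$ attains its rank at almost every point. Linear algebra is over $\mathbb F$ unless we say otherwise. We write $\nabla_B$ for the gradient in the variables indexed by $B$, and $\mathbf 1_B$ and $\mathbf 1_v$ for indicator vectors.

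*Definition.* A *statistic* is a nonconstant symmetric $f\in\mathbb F_k$, where $k\ge3$. Subscripts on $f$ denote partial derivatives; by symmetry every $f_i$ is nonzero. A *query* is a $k$-set $Q$ of indices. Its *response* $y_Q$ is $f$ applied to the entries in $Q$. A family of queries is *allowed* if any two share at most $r$ indices, where $1\le r<k$.

*Definition.* Suppose the entries in a set $L$ are known. A *candidate* for $x_v$ is its value in some database with the same known entries and the same responses. The entry is *exposed* if it has at most countably many candidates. It is *hidden* if its candidates include an interval around its true value.

The following criterion is standard in rigidity theory [1, 4].

**LEMMA 1.** *Let $J$ be the Jacobian matrix of the responses in the variables outside $L$, and let $v\notin L$. If $\mathbf 1_v$ is in the row space of $J$, then $x_v$ is exposed for almost every database, with finitely many candidates when $f$ is rational. Otherwise $x_v$ is hidden for almost every database.*

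PROOF. In the first case discard queries until the rows form a basis of the row space. The map $x\mapsto(y,x_L)$ is then a submersion almost everywhere. By Sard's theorem, almost every database maps to a regular value. Its fiber is a manifold on which $J$ has full row rank. Appending the row $\mathbf 1_v$ never raises this rank, so $x_v$ is constant on each component of the fiber. There are countably many components, and finitely many if $f$ is rational.

In the second case $\mathbf 1_v$ raises the rank almost everywhere. By the constant rank theorem, $x_v$ has nonzero differential on the fiber through almost every database. ∎

*Definition.* $S_f(k,r,l)$ is the least size of an allowed family, on any number of entries, that exposes an unknown entry of almost every database when $l$ entries are known. It is $\infty$ if there is no such family.

For each $n$ there are finitely many choices of family, $L$, and $v$, so one null set serves for all of them in Lemma 1. An adaptive user asks the same queries on all databases consistent with what he has seen. Lower bounds on $S_f$ therefore apply to adaptive users.

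We say that $g$ *depends only on* $g_1,\dots,g_s$ if $\nabla g$ is in the span of the $\nabla g_i$. When these gradients are independent, $g$ is an analytic function of the $g_i$ near almost every point. The coefficients $\partial g/\partial g_i\in\mathbb F$ are then unique, depend only on the $g_i$, and obey the usual rules of calculus.

*Definition.* A statistic is *additive* if it equals $F(\varphi(x_1)+\dots+\varphi(x_k))$ on $I_0^k$, for some open subinterval $I_0$ and analytic $F$ and $\varphi$.

**LEMMA 2.** *The following are equivalent:*

(i) *$f$ is additive;*

(ii) *$f_{12}f_3=f_{13}f_2$;*

(iii) *$\nabla f$ is a multiple of $(\psi(x_1),\dots,\psi(x_k))$ for some $\psi\in\mathbb F_1$.*

PROOF. Differentiation shows that (i) implies (ii). Identity (ii) says that $\partial_1(f_2/f_3)=0$, so by symmetry $f_i/f_j=R(x_i,x_j)$ for some $R$. Fixing $x_3$ in $R(x_1,x_2)=R(x_1,x_3)/R(x_2,x_3)$ gives (iii).

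Given (iii), choose $\varphi$ with $\varphi'=\psi$ on a subinterval where $\psi$ is analytic and nonzero. In the coordinates $t_i=\varphi(x_i)$, the statistic is a function of $\sum t_i$ near any point where it is analytic. This representation continues along the convex slices on which $\sum t_i$ is constant. It thus reaches a neighborhood of a point with equal coordinates, which gives (i). ∎

Call $f$ a *mean* if it is analytic on $I^k$, has positive partial derivatives, and satisfies $f(t,\dots,t)=t$. For an additive mean, $\psi$ can be taken analytic and positive on all of $I$. The proof then gives $f=\varphi^{-1}(\frac1k\sum\varphi(x_i))$ on $I^k$. The variance and the contraharmonic mean are nonadditive. Their gradients are proportional to $(x_i-\bar x)_i$ and $(2x_i-f)_i$, so $f_2/f_3$ depends on $x_1$.

## 3. APPLICATIONS TO A PARTICULAR MODEL: ADDITIVE STATISTICS

This case reduces to the work of [7].

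**THEOREM 1.** *If $f$ is additive and $1\le l\le k/2-1$, then*
$$k/(2r)\le S_f(k,r,l)\le 2\lceil (k-1)/r\rceil .$$

PROOF. By Lemma 2(iii), the Jacobian is obtained from that of the sum by scaling rows and columns. By Lemma 1 we may therefore take $f$ to be the sum. Theorem 1 of [7] states that at least $1+(k-l-1)/r$ sum queries are needed.

For the upper bound let $h=\lceil(k-1)/r\rceil$, and write $k-1$ as a sum of $h$ positive integers, each at most $r$. Fill an $h\times h$ array with disjoint blocks of entries, shifting these sizes cyclically from row to row. Query each row with a known entry $x_1$ and each column with the target $x_2$. This family is allowed, and the row responses minus the column responses total $h(x_1-x_2)$. ∎

## 4. APPLICATIONS TO A PARTICULAR MODEL: NONADDITIVE STATISTICS

The attack above rests on a relation among a small number of sums. We show that a nonadditive statistic admits no such relation, linear or otherwise.

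**THEOREM 2.** *There is an absolute constant $c>0$ with the following property. Let $f$ be a nonadditive statistic, and consider an allowed family of $m\le c(k/r)^2$ queries. If $|Q\cap L|\le k/2$ for every query $Q$, then the gradients of the responses in the variables outside $L$ are linearly independent.*

We need two lemmas. Call a $d$-dimensional subspace of $\mathbb F^B$ *uniform* if its projection on any $d$ coordinates is bijective.

The $B$-gradients of any functions symmetric in the variables of $B$ span a uniform space. Indeed, a permutation of $B$ induces a field automorphism that permutes the columns of the gradient matrix. The rank of a set of columns therefore depends only on its size.

The first lemma says that uniform spaces with small overlaps are nearly independent. Its proof adapts the scaling method for design matrices of [2, 8, 9].

**LEMMA 3.** *Let the sets $B_i$ have size at least $h$ and pairwise overlap at most $r$. Let $V_i\subseteq\mathbb F^{B_i}$ be uniform of dimension $d_i$, and put $D=\sum d_i$. Then*
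$$\dim\sum_i V_i\ \ge\ D-\frac rh\sum_i d_i^2-\frac{r^2}{h^2}D^2 .$$

PROOF. Let the rows of $G_i$ be a basis of $V_i$. Evaluate at a point where all maximal minors of all $G_i$ are nonzero. This cannot increase the dimension of the sum, so we may work over $\mathbb R$. Put $c_v=\sum_{i:v\in B_i}d_i/|B_i|$ and
$$\Lambda(t)=\sum_i\log\det\big(G_i\operatorname{diag}(e^{t_v})G_i^{T}\big)-\sum_v c_vt_v .$$
By the Cauchy–Binet formula, the $i$th determinant is a combination of the numbers $\exp\sum_{v\in S}t_v$, over the $d_i$-subsets $S$ of $B_i$. Every coefficient is positive. The determinant is therefore at least a positive constant times their geometric mean, $\exp\big(\frac{d_i}{|B_i|}\sum_{v\in B_i}t_v\big)$. Thus $\Lambda$ is bounded below, and its gradient takes arbitrarily small values.

Let $P_i$ be the orthogonal projection on $V_i\operatorname{diag}(e^{t_v/2})$, and let $P=\sum P_i$. Then $\partial\Lambda/\partial t_v=P[v,v]-c_v$. Also $\operatorname{tr}P=D$ and $\operatorname{rank}P=\dim\sum V_i$. For $i\ne j$, positive semidefiniteness gives
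$$\operatorname{tr}P_iP_j\le\Big(\sum_{v\in B_i\cap B_j}\sqrt{P_i[v,v]P_j[v,v]}\Big)^2\le r\sum_vP_i[v,v]P_j[v,v].$$
Hence $\operatorname{tr}P^2\le D+r\sum_vP[v,v]^2$, and
$$\operatorname{rank}P\ge2\operatorname{tr}P-\operatorname{tr}P^2\ge D-r\sum_vP[v,v]^2 .$$
Let the gradient tend to zero, and use $\sum_vc_v^2\le\sum_i d_i^2/h+rD^2/h^2$. ∎

**LEMMA 4.** *Let $k\ge5$. If $g\in\mathbb F_k$ depends only on a statistic $f$, then $g$ is invariant under even permutations.*

PROOF. Fix a point $p$ with equal coordinates. Every nonzero $h\in\mathbb F_k$ has an expansion $h(p+t\xi)=t^d(h^\circ(\xi)+O(t))$, where $h^\circ$ is a nonzero rational function, homogeneous of degree $d$. After subtracting a constant from $f$, we may assume that $f^\circ$ is nonconstant. If $h$ depends only on $f$, the $2\times2$ minors of $(\nabla h^\circ,\nabla f^\circ)$ vanish. So $h^\circ$ belongs to the field $E$ of rational functions algebraic over $\mathbb R(f^\circ)$.

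By the Lüroth–Gordan theorem [14, Ch. 1], a field between $\mathbb R$ and $\mathbb R(\xi)$ of transcendence degree one is generated by one element. The symmetric group therefore acts on $E$ through a finite subgroup of $PGL_2(\mathbb R)$. Such a subgroup is cyclic or dihedral, so the simple group $A_k$ acts trivially on $E$.

Let $\sigma$ be a 3-cycle and put $h=g-\sigma g$. If $h\neq0$, then $h$, $\sigma h$, and $\sigma^2h$ have the same leading term, although their sum is zero. Hence $h=0$. The 3-cycles generate $A_k$. ∎

PROOF OF THEOREM 2. Suppose no $c$ works. Take a sequence of counterexamples with $mr^2/k^2\to0$, each family being minimally dependent. Then $k/r\to\infty$. Asymptotic notation refers to this sequence. Indices outside $L$ are called *free*.

If each $V_Q$ is uniform on a subset of $Q$ of size at least $k/20$, and $\sum_Q(\dim V_Q)^2=O(m)$, then Lemma 3 gives
$$\dim\sum_QV_Q\ge\sum_Q\dim V_Q-o(m).\tag{1}$$
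Since $\sum_{Q,Q'}|Q\cap Q'|\le mk+rm^2$, the Cauchy–Schwarz inequality gives, for any set $X$,
$$\sum_Q|Q\cap X|\le\sqrt{|X|(mk+rm^2)}=\sqrt{|X|/m}\cdot o(mk).\tag{2}$$

By minimality, on some open box one response is an analytic function of the others and of $x_L$. Write this relation as $\Phi(y,x_L)=0$. We extend $\mathbb F$ to the quotients of analytic functions on this box, which changes no ranks. Let $\lambda_Q$ and $\Phi_{QQ'}$ be the first and second derivatives of $\Phi$ with respect to the responses. Differentiating the relation shows that $\lambda$ is a linear dependence among the free gradients. By minimality every $\lambda_Q\ne0$. Differentiating again gives, for distinct free $u,w$,
$$\sum_{Q\ni u,w}\lambda_Q\,\partial_u\partial_wy_Q=-\sum_{Q'\ni u}\ \sum_{Q''\ni w}\Phi_{Q'Q''}\,\partial_uy_{Q'}\,\partial_wy_{Q''}.\tag{3}$$

Let $\rho$ be the rank of the gradients of $f,f_1,f_2,f_3$ in the variables $x_4,\dots,x_k$. Passing to a subsequence, we may assume that one of the following cases always holds.

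**Case 1: $\rho\le3$.** Split the free indices into $A$ and $B$ so that each part meets every query in at least $k/5$ indices. A random split does this, by Chernoff's bound and $m\le k^2$.

Let $V_Q$ be spanned by $\nabla_By_Q$ and the vectors $\nabla_B\partial_uy_Q$ for $u\in A\cap Q$. Define $V'_Q$ in the same way with $A$ and $B$ exchanged. These spaces are uniform on $B\cap Q$ and $A\cap Q$. Their dimensions are at least 2 by Lemma 2. They are at most 3, since otherwise the nonzero gradient of $y_Q$ and three other generators would be independent, giving $\rho=4$.

Let $M_Q=(\partial_u\partial_wy_Q)_{u\in A,w\in B}$. Let $Z\subseteq\mathbb F^B$ be the annihilator of all the $\nabla_By_Q$, and consider
$$Z\to\bigoplus_QV'_Q,\qquad z\mapsto(\lambda_QM_Qz)_Q .$$
The kernel is the annihilator of $\sum V_Q$. By (1), the rank is at least $\dim\sum V_Q-m\ge m-o(m)$. But (3) gives $\sum_Q\lambda_QM_Qz=0$ for $z\in Z$. The image thus lies in the kernel of the summation map on $\bigoplus V'_Q$, which has dimension $o(m)$ by (1). This is a contradiction.

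**Case 2: $\rho=4$.** Now $x_1,x_2,x_3,f,f_1,f_2,f_3$ have independent gradients. We use (3) to derive a differential equation for $f$, determine its form, and contradict (3) with the result.

*Step 1. Marking entries.* Put each free index independently into $U$ with probability $1/k$, into $W$ with probability $1/k$, and otherwise into $B$. Let $s_Q=|Q\cap(U\cup W)|$. Call $Q$ *good* if $Q\cap U=\{u(Q)\}$, $Q\cap W=\{w(Q)\}$, and no other query contains both indices. Let $\mathcal G$ be the set of good queries.

Let $Y$ be spanned by the $(U\cup B)$-gradients of all $y_Q$ and all $\partial_wy_Q$ with $w\in Q\cap W$. Put $X=\{v:\mathbf 1_v\in Y\}$. We can arrange that

(a) $|\mathcal G|\ge m/60$;

(b) $\sum_Q(s_Q+2)^2=O(m)$;

(c) $|Q\cap B|\ge k/4$ for every $Q$;

(d) only $o(m)$ queries meet $X\cap U$.

For (a), each query contains at least $(k/2)(k/2-1)-mr^2$ ordered pairs of free indices that lie in no other query. Each pair makes the query good with probability at least $e^{-2}k^{-2}$, and these events are disjoint. So $\mathbb E|\mathcal G|\ge m/30$, and (a) has probability at least $1/60$.

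The sum in (b) has expectation $O(m)$, and (c) has probability $1-o(1)$ by Chernoff's bound. For (d), the set $X$ is determined by $W$, and $\mathbb E|X|\le\mathbb E\dim Y\le2m$. Given $W$, each remaining free index lies in $U$ with probability $1/(k-1)$. By (2), the expected number of queries meeting $X\cap U$ is $o(m)$. With Markov's inequality, each of (b), (c), (d) can be made to fail with probability at most $1/200$. Fix an outcome satisfying all four conditions.

For $g\in\mathbb F_k$ symmetric in $x_3,\dots,x_k$, and $Q$ good, let $g_Q$ be $g$ evaluated on $Q$ with $u(Q)$ and $w(Q)$ in the first two places. By uniformity and (c), at most four such functions have the same gradient rank on $Q\cap B$ as on all of $x_3,\dots,x_k$. Thus a dependence found in one good query is a property of the functions themselves.

*Step 2. The function $f_{12}$ depends only on $x_1,x_2,f,f_1,f_2$.* Let $V_Q$ be spanned by $\nabla_By_Q$ and the vectors $\nabla_B\partial_vy_Q$ for $v\in Q\cap(U\cup W)$. For good $Q$, take $u=u(Q)$ and $w=w(Q)$ in (3). The left side has one term. Dividing by $\lambda_Q$ and differentiating shows that $\nabla_B(f_{12})_Q\in\sum_{Q'}V_{Q'}$.

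If the assertion were false, adjoining this vector to $V_Q$ would raise $\dim V_Q$ for every good $Q$ without changing the sum of the spaces. The enlarged spaces are uniform, so this contradicts (1), (a), and (b).

We may now define $\alpha=\partial f_{12}/\partial f_1$. By uniqueness it is symmetric in $x_3,\dots,x_k$.

*Step 3. The function $\alpha$ depends only on $x_2,f,f_2$.* Let $Z\subseteq\mathbb F^{U\cup B}$ be the annihilator of $Y$. For $z\in Z$, the derivation $D_z=\sum z_v\partial_v$ kills every $y_Q$, $\lambda_Q$, and $\Phi_{QQ'}$. It also kills $x_w$ and $\partial_wy_Q$ for $w\in W$.

Let $Z_0$ consist of those $z\in Z$ that are supported on $B$ and also kill $\partial_uy_Q$ whenever $Q\notin\mathcal G$ and $u\in Q\cap U$. For $z\in Z_0$ put
$$\delta(z)=\big(D_z\partial_{u(Q)}y_Q\big)_{Q\in\mathcal G}.$$
Inside $\mathbb F^B$, the space $Z_0$ is defined by at most $\sum\dim V_Q-|\mathcal G|$ equations, because a good query contributes two and has $\dim V_Q=3$. The kernel of $\delta$ is the annihilator of $\sum V_Q$. By (1), $\delta$ has rank $|\mathcal G|-o(m)$.

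Apply $D_z$, for $z\in Z_0$, to (3) at the marked pair of each good query. The result is $N\delta(z)=0$, where $N=\operatorname{diag}(\lambda_Q\alpha_Q)+C$ is a $\mathcal G\times\mathcal G$ matrix and
$$C_{QQ'}=\begin{cases}\sum_{Q''\ni w(Q)}\Phi_{Q'Q''}\,\partial_{w(Q)}y_{Q''}&\text{if }u(Q')=u(Q),\\[2pt] 0&\text{otherwise.}\end{cases}$$
Hence $N$ has rank $o(m)$.

For every $z\in Z$ we have $D_zC=0$, so $D_zN=\operatorname{diag}(\lambda_QD_z\alpha_Q)$. Differentiating a rank factorization shows that $\operatorname{rank}D_zN\le2\operatorname{rank}N$. Choose $z\in Z$ at which every nonzero functional $z\mapsto D_z\alpha_Q$ is nonzero. It follows that all but $o(m)$ of these functionals vanish on $Z$. That is,
$$\nabla_{U\cup B}\,\alpha_Q\in Y\quad\text{for all but }o(m)\text{ good }Q.\tag{4}$$

Restrict (4) to $B$, and repeat the argument of Step 2 with the spaces spanned by $\nabla_By_Q$ and $\nabla_B\partial_wy_Q$, $w\in Q\cap W$. This shows that $\alpha$ depends only on $x_1,x_2,f,f_2$. If $\partial\alpha/\partial x_1$, taken with respect to this list, were nonzero, then (4) would put $u(Q)$ in $X$ for all but $o(m)$ good $Q$. This contradicts (a) and (d).

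*Step 4. The form of the equation.* Exchanging $x_1$ and $x_2$ shows that $\partial f_{12}/\partial f_2$ depends only on $x_1,f,f_1$. Therefore $a=\partial^2f_{12}/\partial f_1\partial f_2$ depends only on $x_2,f,f_2$ and also only on $x_1,f,f_1$. So it depends only on $f$. It follows that $b_2=\alpha-af_2$ depends only on $x_2$ and $f$.

Both $a$ and $b_2$ are invariant under the transposition $(3\,4)$. By Lemma 4, $a$ is symmetric. Applying that lemma for almost every fixed value of $x_2$ shows that $b_2$ is symmetric in the other variables. Let $b_w$ be its copy with $x_w$ distinguished. For all $u\ne w$ we obtain
$$f_{uw}=af_uf_w+b_wf_u+b_uf_w+e_{uw},\tag{5}$$
where $e_{uw}=e_{wu}$ depends only on $x_u,x_w,f$. Here subscripts on $b$ and $e$ are labels, and a prime will denote $\partial/\partial f$.

For distinct $u,v,w$, differentiating (5) gives
$$\partial_vf_{uw}=(a'f_uf_w+b_w'f_u+b_u'f_w+e_{uw}')f_v+(af_w+b_w)f_{uv}+(af_u+b_u)f_{wv}.$$
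Substitute (5) on the right. The result is a polynomial in $f_u,f_v,f_w$ whose coefficients depend only on $x_u,x_v,x_w,f$. These seven functions are independent, so we may compare coefficients in $\partial_vf_{uw}=\partial_wf_{uv}$. The constant terms and the coefficients of the monomial $f_v$ give
$$b_we_{uv}=b_ve_{uw},\qquad e'_{uw}+2b_ub_w=ae_{uw}+b_ub_w.\tag{6}$$

Suppose the $b_w$ are nonzero. Then $e_{uw}=b_we_{u4}/b_4$ for $u\le3$ and $w\ge4$. By (5), the four rows defining $\rho$ lie in the span of $(f_w)_{w\ge4}$ and $(b_w)_{w\ge4}$, contrary to $\rho=4$. Hence $b_w=0$ and $e'_{uw}=ae_{uw}$. Moreover, $(e_{uw})_{u\le3,w\ge4}$ has rank 3.

Any ratio of two of the $e_{uw}$ now has derivative zero in $f$, so it involves only the variables named by its labels. Write $e_{12}/e_{34}=R(x_1,x_2,x_3,x_4)$. Fix the last two arguments at generic values to obtain a function $e(x_1,x_2)$. Comparing any two pairs with a third pair disjoint from both shows that $\omega=e_{uw}/e(x_u,x_w)$ is the same for all pairs. It therefore depends only on $f$. We have proved
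$$f_{uw}=af_uf_w+\omega\,e(x_u,x_w),\tag{7}$$
where $a$ and $\omega\neq0$ are symmetric and depend only on $f$. Since $(e_{uw})_{u\le3,w\ge4}$ has rank 3, there are points $s_1,s_2,t_1,t_2\in I$ at which the matrix $(e(s_i,t_j))$ is defined and invertible.

*Step 5. The contradiction.* Put $\mu_Q=\lambda_Q\omega_Q$. Substitute (7) in (3), and move the terms containing $a$ to the right. The right side becomes an entry of $J^TTJ$, where $J$ is the Jacobian in the free variables and $T$ is an $m\times m$ matrix. So for any disjoint sets $A,A'$ of free indices, the matrix
$$H=\Big(e(x_u,x_w)\sum_{Q\ni u,w}\mu_Q\Big)_{u\in A,\ w\in A'}$$
has rank at most $m$.

Let $X_0$ index a column basis of $J$, so that $|X_0|=m-1$, and take $A,A'$ disjoint from $X_0$. Near a generic point of our box, the level set of $(y,x_L)$ is a graph over the free variables outside $X_0$. On this level set the $\mu_Q$ are nonzero real constants. With these constants fixed, the minors of $H$ of order $m+1$ vanish on an open set of values of $(x_A,x_{A'})$. Hence they vanish wherever they are defined.

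By (2), all but $o(m)$ queries have at least $k/4$ free indices outside $X_0$. Split the free indices outside $X_0$ at random into $A_1,A_2,A_1',A_2'$, so that each such query meets each part in at least $k/20$ indices. Take $A=A_1\cup A_2$ and $A'=A_1'\cup A_2'$. Set $x_u=s_i$ on $A_i$ and $x_w=t_j$ on $A_j'$. Then
$$H=\sum_Q\sum_{i,j}\mu_Q\,e(s_i,t_j)\,\mathbf 1_{Q\cap A_i}\mathbf 1_{Q\cap A_j'}^T=P\,\Delta\,P'^T .$$
Here $\Delta$ is an invertible block diagonal matrix of order $2m$, and the columns of $P$ and $P'$ are the displayed indicator vectors. Applying (1) to each of the four parts shows that $P$ and $P'$ have rank $2m-o(m)$. By Sylvester's rank inequality, so does $H$. This contradicts $\operatorname{rank}H\le m$. ∎

**COROLLARY.** *Let $f$ be nonadditive. For almost every database the following holds after any allowed family of at most $c(k/r)^2$ queries. If a set of entries contains at most half of each query, then every sufficiently small change in those entries can be offset elsewhere so that no response changes. In particular,*
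$$S_f(k,r,l)>c(k/r)^2\qquad\text{for }l\le k/2-1 .$$

PROOF. Apply Theorem 2 and the implicit function theorem. For the last assertion, take the set consisting of the known entries and the target, and change only the target. ∎

## 5. APPLICATIONS TO THE GENERAL MODEL: ALL STATISTICS

We now ask how much further a choice of statistic can delay the user. An invariance can stop him altogether. For example, variances cannot detect a common translation of all entries. Let $\mathfrak g$ be the real vector space of those $\zeta\in\mathbb F_1$ for which $\sum_i\zeta(x_i)f_i=0$, and let $\gamma=\dim\mathfrak g$.

**THEOREM 3.** *Every statistic has $\gamma\le3$, and:*

(a) *if $l<\gamma$, then $S_f(k,r,l)=\infty$;*

(b) *if $l\ge\gamma$, then $S_f(k,r,l)\le100k^2/r$. Any prescribed unknown entry can be exposed with this many queries, for almost every database of at least $100k^2/r$ entries.*

We first treat unrestricted overlap. Let $K_n\subseteq\mathbb F_n^{\,n}$ be the annihilator of the gradients of all $\binom nk$ responses on $n$ entries.

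**LEMMA 5.** *We have $\gamma\le3$, and $K_{3k}$ is uniform of dimension $\gamma$.*

PROOF. Each $\zeta\in\mathfrak g$ gives a vector $(\zeta(x_v))_v\in K_n$. If $\zeta_1,\dots,\zeta_s$ are independent over $\mathbb R$, then $\det(\zeta_i(x_j))_{i,j\le s}\ne0$. Since $\dim K_k=k-1$, it follows that $\gamma\le k-1$ and that $\dim K_n\ge\gamma$ for all $n\geq k$.

Each $K_n$ is uniform by symmetry. Any $k-1$ coordinates of a vector in $K_n$ determine all the others, through one query each. So $\dim K_n$ is nonincreasing, and $\dim K_n=\dim K_{n-1}=d\le k-1$ for some $n$ with $2k<n\le3k$.

Take the basis $z^1,\dots,z^d$ of $K_n$ whose first $d$ coordinates form the identity matrix. Deleting a coordinate $w>d$ gives the similarly normalized basis for the remaining $n-1$ entries, which does not involve $x_w$. By this and symmetry, $z^i_v=c_i(x_1,\dots,x_d;x_v)$ for $v>d$, with $c_i$ independent of $v$.

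Restrict the basis to a query disjoint from $\{1,\dots,d\}$. The restrictions remain independent and annihilate the gradient of that query. Fixing $x_1,\dots,x_d$ at generic values gives $d$ independent members of $\mathfrak g$. Hence $\dim K_{3k}\le d\le\gamma$.

The bound $\gamma\le3$ is Lie's classical argument. The space $\mathfrak g$ is closed under the bracket $\zeta\eta'-\eta\zeta'$. At a point where a basis is analytic, its nonzero members have exactly $\gamma$ different orders of vanishing. Members of orders $i\ne j$ have a bracket of order $i+j-1$. So every order except the largest is 0 or 1. ∎

PROOF OF THEOREM 3. (a) The vectors $(\zeta(x_u))_u$ span a space that projects onto any $\gamma$ coordinates. It contains a vector that vanishes on $L$ and is nonzero at the target. This vector annihilates every response gradient, so the target is hidden by Lemma 1.

(b) We build sets of small overlap from linear hash functions, as in [3]. Let $t$ be the largest power of two not exceeding $\max(1,r-1)$, so that $t\ge r/2$. Let $E$ be a field of characteristic two with $5k\le|E|<10k$. Choose an additive surjection $\pi:E\to G$ with kernel of size $t$, and put $q=|G|<20k/r$. For $A\subseteq E$, the sets
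$$T_A(s,\beta)=\{(p,\pi(sp)+\beta):p\in A\}\subseteq A\times G\qquad(s\in E,\ \beta\in G)$$
overlap pairwise in at most $t$ points.

Take $|A|=k-1$ and restrict $s$ to $5k$ values. This gives $5kq$ sets $T$ on $(k-1)q$ entries. Add a pool of $4kq$ further entries, making fewer than $5kq$ in all. We choose queries in two stages. Each chosen query will increase the rank of the full Jacobian, so fewer than $5kq<100k^2/r$ will be chosen. Let $K$ denote the kernel of the current Jacobian.

*First stage.* Examine the sets $T$ in turn. Call a pool entry $v$ *available* if adding $T\cup\{v\}$ keeps the family allowed. If $r\ge2$, every pool entry is available. If $r=1$, then $T$ meets fewer than $5k^2\le kq$ other sets, and each of them excludes at most one pool entry. In both cases at least $3kq$ entries are available.

If some available $v$ increases the rank, choose one such query $T\cup\{v\}$ and go to the next set. There are more sets than entries, so this eventually fails for some $T$. Stop there, and let $P$ consist of $3kq$ available entries. Every $z\in K$ annihilates $\nabla y_{T\cup\{v\}}$ for all $v\in P$. Thus its coordinates on $T$ determine those on $P$, and the projection of $K$ on $P$ has dimension at most $k-1$.

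*Second stage.* Identify $P$ with $A'\times G$, where $A'\subseteq E$ has size $3k$. Take $k$ sets of the form $T_{A'}(s,0)$. For each in turn, choose one $k$-subset that increases the rank, if there is one. These queries overlap one another in at most $t$ entries, and they overlap first-stage queries in at most one. Each choice lowers the dimension of the projection of $K$ on $P$. So for one of the $k$ sets, say $S$, no choice is possible.

The projection of $K$ on $S$ now lies in a copy of $K_{3k}$. Relabel the entries so that $S$ contains the target and $\gamma$ known entries. By Lemma 5, a vector of $K$ that vanishes on the known entries vanishes on $S$. Lemma 1 shows that the target is exposed. ∎

*Remark.* For a mean on a sufficiently short interval, $O(k^2)$ queries of overlap one determine entries uniquely. Take the translates of a $k$-element Sidon set in $\mathbb Z_p$, where $p=O(k^2)$ is prime and $p>k$ [11]. Their circulant incidence matrix is invertible, since no nonempty proper subset of the $p$th roots of unity sums to zero. At a constant database the Jacobian is this matrix divided by $k$, so the inverse function theorem applies. For such means the dichotomy at fixed $r$ also holds for exact determination.

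Theorems 2 and 3 match when $r$ is fixed. We finish by showing that neither can be improved in its dependence on $r$.

**THEOREM 4.**

(a) *For the variance and $l\ge2$, we have $S_f(k,r,l)=O((k/r)^2)$.*

(b) *For a generic symmetric polynomial of sufficiently large degree, depending on $k$, we have $S_f(k,r,l)>k^2/(8r)$ whenever $l\le k/2-1$.*

PROOF. (a) Let $h=\lceil k/r\rceil$, write $k=r_1+\dots+r_h$ with $1\le r_i\le r$, and choose a prime $p$ with $2h<p<4h$. Assign a block of $r_i$ entries to each pair $(i,j)\in\{1,\dots,h\}\times\mathbb Z_p$. The $p^2$ lines $j=si+\beta$ give an allowed family. Its responses are functions of the $2hp<p^2$ block sums and block sums of squares. So one response gradient lies in the span of the others.

Consequently, for any $k$-set $R$, fewer than $p^2$ allowed queries on $R$ and fresh entries have $\nabla y_R$ in their span. Each of them meets $R$ in at most $r$ entries. Apply this to $R_i=T\cup\{i\}$ for $i=1,2,3$, where $|T|=k-1$ and $x_1,x_2$ are known. Use different fresh entries each time, so that the union is allowed. If $\sigma$ is the sum over $T$, then
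$$k^2(y_{R_i}-y_{R_1})=(k-1)(x_i^2-x_1^2)-2\sigma(x_i-x_1).$$
Taking $i=2$ puts the gradient of $\sigma$ in the row space of Lemma 1. Taking $i=3$ then puts $\mathbf 1_3$ there.

(b) Take an allowed family of $m\le k^2/(8r)$ queries. In each, choose $h=\lceil k/2\rceil$ entries other than the known entries and the target. By the Cauchy–Schwarz inequality, any $s$ of these sets cover at least $sh^2/(h+sr)\ge s$ entries. Hall's theorem gives distinct representatives.

Fix a database with distinct entries. The gradient of a symmetric polynomial can be prescribed freely at the $m$ queried tuples, by interpolating on their permutation orbits and symmetrizing. For large degree, the Jacobian minor on the representatives is therefore a nonzero polynomial in the coefficients of $f$. There are finitely many configurations up to relabeling, so a generic $f$ makes all these minors nonzero. The target is then hidden by Lemma 1. ∎

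## 6. CONCLUSIONS

For analytic statistics on real data, the linear attack of Dobkin, Jones, and Lipton is explained entirely by additivity. With fixed overlap, and between three and $k/2-1$ known entries, an entry can be exposed in $\Theta(k)$ queries if $f_{12}f_3=f_{13}f_2$. Otherwise it takes $\Theta(k^2)$. A designer who may choose the statistic can thus gain a factor of order $k$, and no more.

The protection proved here has limits. We give no lower bound on the length of the interval in which an entry is hidden. The exceptional null set may contain all integer databases. The system must also release just one statistic: if the average accompanies the variance, the linear attack returns.

Several problems remain. One is to find the order of $S_f$ for each nonadditive statistic when $r$ grows with $k$. Another is to classify piecewise analytic statistics, such as medians and trimmed means, whose individual pieces lack the symmetry used in Section 4. A third is to decide whether $O(k^2)$ queries of overlap one determine an entry uniquely for every mean on its whole interval.

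## REFERENCES

1. Asimow, L., and Roth, B. The rigidity of graphs. *Trans. Amer. Math. Soc. 245* (1978).
2. Barak, B., Dvir, Z., Wigderson, A., and Yehudayoff, A. Rank bounds for design matrices with applications to combinatorial geometry and locally correctable codes. *Proc. STOC*, 2011.
3. Carter, J. L., and Wegman, M. N. Universal classes of hash functions. *J. Comput. System Sci. 18* (1979).
4. Cruickshank, J., Mohammadi, F., Nixon, A., and Tanigawa, S. Identifiability of points and rigidity of hypergraphs under algebraic constraints. arXiv:2305.18990, 2023.
5. DeMillo, R. A., Dobkin, D., and Lipton, R. J. Even data bases that lie can be compromised. *IEEE Trans. Software Eng. SE-4* (1978).
6. Dinur, I., and Nissim, K. Revealing information while preserving privacy. *Proc. PODS*, 2003.
7. Dobkin, D., Jones, A. K., and Lipton, R. J. Secure databases: Protection against user influence. *ACM Trans. Database Syst. 4*, 1 (1979), 97–106.
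8. Dvir, Z., Garg, A., Oliveira, R., and Solymosi, J. Rank bounds for design matrices with block entries and geometric applications. *Discrete Analysis* (2018). arXiv:1610.08923.
9. Dvir, Z., Saraf, S., and Wigderson, A. Improved rank bounds for design matrices and a new proof of Kelly's theorem. *Forum Math. Sigma 2* (2014).
10. Elekes, G., and Rónyai, L. A combinatorial problem on polynomials and rational functions. *J. Combin. Theory Ser. A 89* (2000).
11. Erdős, P., and Turán, P. On a problem of Sidon in additive number theory, and on some related problems. *J. London Math. Soc. 16* (1941).
12. Kasiviswanathan, S. P., Rudelson, M., and Smith, A. The power of linear reconstruction attacks. *Proc. SODA*, 2013. arXiv:1210.2381.
13. Reiss, S. P. Security in databases: A combinatorial study. *J. ACM 26*, 1 (1979).
14. Schinzel, A. *Polynomials with Special Regard to Reducibility*. Cambridge University Press, 2000.
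15. Schwartz, M. D., Denning, D. E., and Denning, P. J. Linear queries in statistical databases. *ACM Trans. Database Syst. 4*, 2 (1979).
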